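\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\newcommand{\eps}{\varepsilon}
\newcommand{\brk}{\underline{\mathrm{R}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\title{An approximate non-commutative algorithm for multiplying $5\times5$ matrices using $83$ multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an explicit approximate non-commutative algorithm for the product of two $5\times5$ matrices that uses $83$ multiplications. Hence the border rank of this product is at most $83$ over every field; the best bound previously known was $89$. Combined with a known algorithm for a smaller format, the same construction lowers the bound on the complex border rank of the $4\times4$ product from $46$ to $45$. The best bound for exact $5\times5$ algorithms, $93$, is not improved.
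\end{abstract}

\section{Introduction}

Strassen~\cite{Strassen} showed that seven multiplications suffice for two $2\times2$ matrices with non-commuting entries. For $5\times5$ matrices, Makarov~\cite{Makarov} reached $100$ multiplications, and Sedoglavic~\cite{Sedoglavic} reached $99$ by merging products that belong to two of Makarov's subproblems. The bound was then lowered to $98$ by Sedoglavic and Smirnov~\cite{SS}, to $97$ by Kauers and Moosbauer~\cite{KM}, and to $93$ by Moosbauer and Poole~\cite{MP}.

Smaller counts are known for the approximate algorithms introduced by Bini, Capovani, Romani and Lotti~\cite{BCRL}. Write the product of two $5\times5$ matrices $A=(a_{ij})$ and $B=(b_{jk})$ as the trilinear form
\begin{equation}\label{eq:M555}
\langle5,5,5\rangle=\sum_{i,j,k=0}^{4}a_{ij}\,b_{jk}\,c_{ki},
\end{equation}
in which $(AB)_{ik}$ is the coefficient of $c_{ki}$. An \emph{approximate algorithm with $r$ multiplications} for a trilinear form $T$, over a commutative ring $K$, is an identity
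\begin{equation}\label{eq:approx}
\sum_{\rho=1}^{r}U_\rho(a)\,V_\rho(b)\,W_\rho(c)=T+O(\eps).
\end{equation}
Here $U_\rho,V_\rho,W_\rho$ are linear forms with coefficients in $K[\eps,\eps^{-1}]$, and $O(\eps)$ stands for a form with coefficients in $\eps K[\eps]$. The least such $r$ is the \emph{border rank} $\brk_K(T)$. Such an algorithm computes the $r$ products $U_\rho(a)V_\rho(b)$, combines them linearly, and sets $\eps=0$ in the result. It never commutes an entry of $A$ with an entry of $B$, so it applies to block matrices.

To our knowledge, the best approximate algorithm for~\eqref{eq:M555} so far is that of Sedoglavic and Smirnov~\cite{SS}, with $89$ multiplications. We remove six of them.

\begin{theorem}\label{thm:main}
There is an approximate algorithm over $\mathbb{Z}$ for the product of two $5\times5$ matrices with $83$ multiplications. In particular, $\brk_K(\langle5,5,5\rangle)\le83$ for every field $K$.
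\end{theorem}

This is a statement about border rank, and it does not yield an exact algorithm with fewer than $93$ multiplications. Its proof uses only Lagrange interpolation and can be checked by hand. We describe the algorithm in Section~\ref{sec:algo}, prove it correct in Section~\ref{sec:why}, and close with consequences for other matrix sizes.

\section{An approximate algorithm for $5\times5$ matrices}\label{sec:algo}

The algorithm is assembled from five members of a single family of partial matrix products.

\begin{notation}
We call a triple $(i,j,k)$ a \emph{cell}, and to a finite set $S$ of cells we attach the form
\[
T_S=\sum_{(i,j,k)\in S}a_{ij}\,b_{jk}\,c_{ki}.
\]
When $S$ is an $l\times m\times n$ box, $T_S$ is the matrix product $\langle l,m,n\rangle$. We write $[x,y]=\{x,x+1,\dots,y\}$. For $1\le n\le h$, let
\[
\Gamma_{h,n}=\bigl(\{0\}\times[0,h]\times[0,n]\bigr)\ \cup\ \bigl([1,h]\times\{0\}\times[1,n]\bigr)\ \cup\ \{(1,0,0)\}.
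\]
We call these three parts the \emph{plate}, the \emph{fin} and the \emph{extra cell}. The set $\Gamma^\circ_{h,n}$ is $\Gamma_{h,n}$ without the cells $(0,0,0)$ and $(1,0,0)$.
\end{notation}

The plate alone is an outer product, which needs $(h+1)(n+1)$ multiplications. One further multiplication pays for the other $hn+1$ cells.

\begin{lemma}\label{lem:block}
For $1\le n\le h$,
\[
\brk_{\mathbb Z}(T_{\Gamma_{h,n}})\le(h+1)(n+1)+1,
\qquad
\brk_{\mathbb Z}(T_{\Gamma^\circ_{h,n}})\le(h+1)(n+1).
\]
\end{lemma}

\paragraph{The products.}
Let $K$ be a commutative ring with elements $s_0,\dots,s_n,\sigma$ whose pairwise differences are invertible. One may take $K=\mathbb{Q}$, $s_t=t$ and $\sigma=n+1$; the passage to $\mathbb{Z}$ is made in Section~\ref{sec:why}. For $1\le j\le h$ and $0\le t\le n$, put
\[
s_{jt}=\begin{cases}\sigma&\text{if }t=j\ge2,\\ s_t&\text{otherwise.}\end{cases}
\]
We use the following polynomials in $K[z]$:
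\begin{itemize}
\item the Lagrange basis $L_{j0},\dots,L_{jn}$, of degree $n$, for the nodes $s_{j0},\dots,s_{jn}$; in particular $L_t:=L_{1t}$ is the basis for $s_0,\dots,s_n$;
\item the Lagrange basis $\ell_1,\dots,\ell_n$, of degree $n-1$, for the nodes $s_1,\dots,s_n$;
\item the monic polynomial $G=(z-s_1)\cdots(z-s_n)$.
\end{itemize}
The values $G(s_0)$ and $L_t(\sigma)$ are invertible in $K$. We write $[z^k]f$ for the coefficient of $z^k$ in $f$. Some of the variables are packed into polynomials,
\[
p_j(z)=\eps^{j}(a_{0j}+\eps\,a_{j0}\,z),\qquad
p(z)=\sum_{j=1}^{h}p_j(z),\qquad
q(z)=\sum_{k=1}^{n}\eps^{2k}b_{0k}\,z^{k-1},
\]
and we set
\[
p_\infty=[z]\,p=\sum_{j=1}^h\eps^{j+1}a_{j0},\qquad
q_\infty=[z^{n-1}]\,q,\qquad
\Lambda(f)=\sum_{k=0}^{n}f(s_k)\,c_{k0}.
\]
Note that $\Lambda(L_k)=c_{k0}$ and $\Lambda(G)=G(s_0)\,c_{00}$.

With $M=2h+4n+3$, the terms of the algorithm for $\Gamma_{h,n}$ are
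\begin{equation}\label{eq:products}
m_\rho=\eps^{-M}\,(u_\rho+\eps^Mu'_\rho)\,(v_\rho+\eps^Mv'_\rho)\,(w_\rho+\eps^Mw'_\rho).
\end{equation}
The $h(n+1)+n+2=(h+1)(n+1)+1$ labels $\rho$ and the unprimed forms are
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc}
\rho&u_\rho&v_\rho&w_\rho\\\hline
(j,t)\in[1,h]\times[0,n]&p_j(s_{jt})&q(s_{jt})&\Lambda(L_{jt})\\
t\in[1,n]&p(s_t)&q(s_t)&-\Lambda(\ell_t)\\
\infty&p_\infty&q_\infty+b_{00}&-\Lambda(G)\\
\star&p_\infty&b_{00}&\Lambda(G)
\end{array}
\end{equation}

The primed forms involve a few more constants. For $2\le j\le n$, interpolation at the $n$ nodes $s_t$ with $t\in[0,n]\setminus\{j\}$ gives unique $\lambda_{jt}\in K$ such that
\begin{equation}\label{eq:lambda}
[z^{j-1}]f=\sum_{t\ne j}\lambda_{jt}\,f(s_t)\qquad\text{whenever }\deg f<n.
\end{equation}
For these pairs $(j,t)$ put $\mu_{jt}=\eps^{-2j}\lambda_{jt}L_j(\sigma)/L_t(\sigma)$, and put $\mu_{jt}=0$ for all other pairs. With $\delta$ the Kronecker symbol, define
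\begin{subequations}\label{eq:primed}
\begin{align}
u'_{1t}&=\Bigl(\eps^{-2}\delta_{t1}+\sum_{j=2}^{n}\mu_{jt}\Bigr)a_{00},
\qquad u'_{jt}=-\mu_{jt}\,a_{00}\quad(j\ge2),\label{eq:uprime}\\
v'_{jt}&=\eps^{-j}\sum_{k=0}^{n}L_k(s_{jt})\,b_{jk},\label{eq:vprime}\\
w'_{jt}&=\sum_{k=1}^{n}\eps^{-j-2k-1}\bigl([z^k]L_{jt}\bigr)\,c_{kj},\label{eq:wprime}\\
u'_\star&=a_{00}/G(s_0),\qquad w'_\star=\eps^{-2}c_{01}.\label{eq:star}
\end{align}
\end{subequations}
All the other primed forms are zero.

\paragraph{The assembly.}
Relabelling the values of one index only renames the variables of $T_S$. Permuting the three indices $i,j,k$ renames the variables and permutes the three factors. Neither operation changes the border rank.

We name the resulting copies of $\Gamma_{h,n}$ as follows. Let $(\xi,\eta,\zeta)$ be an ordering of the index names $i,j,k$, and give each of them a list of distinct values. Then
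\[
\Gamma(\xi:\xi_0,\dots,\xi_h;\ \eta:\eta_0,\dots,\eta_h;\ \zeta:\zeta_0,\dots,\zeta_n)
\]
is the set of cells with $(\xi,\eta,\zeta)=(\xi_\alpha,\eta_\beta,\zeta_\gamma)$ for some $(\alpha,\beta,\gamma)\in\Gamma_{h,n}$. Its plate lies in the plane $\xi=\xi_0$ and its fin in the plane $\eta=\eta_0$. Copies of $\Gamma^\circ_{h,n}$ are named in the same way.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:block}]
Consider the following subsets of $[0,4]^3$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c|c}
&(h,n)&\text{cells}&\text{cost}\\\hline
S_1=\Gamma(i:0,\dots,4;\ j:0,\dots,4;\ k:0,\dots,4)&(4,4)&42&26\\
S_2=\Gamma(k:0,2,3,4;\ i:1,2,3,4;\ j:1,2,3,4)&(3,3)&26&17\\
S_3=\Gamma(k:1,2,3,4;\ i:2,1,3,4;\ j:2,1,3,4)&(3,3)&26&17\\
S_4=\Gamma(i:3,4,1;\ j:1,3,4;\ k:2,3,4)&(2,2)&14&10\\
S_5=\Gamma(i:4,3,2;\ j:2,3,4;\ k:2,3,4)&(2,2)&14&10\\
S_6=\{(2,0,0),(3,0,0),(4,0,0)\}&&3&3
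\end{array}
\]
They partition the cube. Indeed, in the layers below, the entry in row $i$ and column $j$ is the number of the unique set that contains $(i,j,k)$:
\[
\setlength{\arraycolsep}{3pt}
\underset{k=0}{\begin{pmatrix}1&1&1&1&1\\1&2&2&2&2\\6&2&2&2&2\\6&2&2&2&2\\6&2&2&2&2\end{pmatrix}}
\quad
\underset{k=1}{\begin{pmatrix}1&1&1&1&1\\1&3&3&3&3\\1&3&3&3&3\\1&3&3&3&3\\1&3&3&3&3\end{pmatrix}}
\quad
\underset{k=2}{\begin{pmatrix}1&1&1&1&1\\1&2&2&2&2\\1&3&3&3&3\\1&4&5&4&4\\1&4&5&5&5\end{pmatrix}}
\quad
\underset{k=3\text{ and }k=4}{\begin{pmatrix}1&1&1&1&1\\1&4&2&2&2\\1&3&5&3&3\\1&4&5&4&4\\1&4&5&5&5\end{pmatrix}}
\]
Thus $\langle5,5,5\rangle=T_{S_1}+\dots+T_{S_6}$. We apply Lemma~\ref{lem:block} to the first five summands and compute the last one directly. Adding the six identities gives an approximate algorithm over $\mathbb Z$ with
\[
26+17+17+10+10+3=83
\]
multiplications. An identity~\eqref{eq:approx} over $\mathbb Z$ remains valid over every field.
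\end{proof}

\section{Why does one extra multiplication suffice?}\label{sec:why}

The unprimed terms in~\eqref{eq:table} add up to zero. The sum of the terms~\eqref{eq:products} is therefore governed by its first-order part, to which each multiplication can contribute three times, once through each factor. We use one factor for most of the plate, one for the fin, and one for the line $i=j=0$ where their planes meet.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We work over the ring $K$ of Section~\ref{sec:algo} until the last step. The map $\Lambda$ is linear, and we also apply it to polynomials whose coefficients are forms in $a$ and $b$.

\medskip\noindent\emph{The unprimed terms cancel.}
The polynomial $p_jq$ has degree at most $n$ in $z$, so
\begin{equation}\label{eq:interp}
p_jq=\sum_{t=0}^{n}p_j(s_{jt})\,q(s_{jt})\,L_{jt}.
\end{equation}
Applying $\Lambda$ and summing over $j$, we see that the labels $(j,t)$ contribute $\Lambda(pq)$ to $\sum_\rho u_\rho v_\rho w_\rho$. Next, $pq-p_\infty q_\infty G$ has degree less than $n$ and agrees with $pq$ at $s_1,\dots,s_n$. Hence
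\[
pq=\sum_{t=1}^{n}p(s_t)\,q(s_t)\,\ell_t+p_\infty q_\infty G.
\]
The labels $\infty$ and $\star$ together contribute $-p_\infty q_\infty\Lambda(G)$. So the last three lines of~\eqref{eq:table} contribute $-\Lambda(pq)$, and
\begin{equation}\label{eq:zero}
\sum_\rho u_\rho v_\rho w_\rho=0.
\end{equation}

\medskip\noindent\emph{Only the first order matters.}
The unprimed forms are polynomial in $\eps$. The primed forms have poles of order at most $d=h+2n+1$, and $M=2d+1$. In the expansion of~\eqref{eq:products}, a term with two primed factors thus has order at least $M-2d=1$ in $\eps$. The term with three primed factors has order at least $2M-3d>0$. By~\eqref{eq:zero},
\begin{equation}\label{eq:first}
\sum_\rho m_\rho=\sum_\rho\bigl(u_\rho v'_\rho w_\rho+u_\rho v_\rho w'_\rho+u'_\rho v_\rho w_\rho\bigr)+O(\eps).
\end{equation}
Only the labels $(j,t)$ and $\star$ contribute to the sum on the right. We evaluate it in four parts.

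\medskip\noindent\emph{The cells $(0,j,k)$ with $j\ge1$.}
Fix $j\in[1,h]$. We have $\eps^{-j}u_{jt}=a_{0j}+O(\eps)$, and interpolation gives $\sum_tL_k(s_{jt})L_{jt}=L_k$. By~\eqref{eq:vprime},
\begin{equation}\label{eq:plate}
\begin{split}
\sum_{t=0}^nu_{jt}v'_{jt}w_{jt}
&=a_{0j}\sum_{k=0}^{n}b_{jk}\,\Lambda\Bigl(\sum_{t=0}^nL_k(s_{jt})L_{jt}\Bigr)+O(\eps)\\
&=\sum_{k=0}^{n}a_{0j}b_{jk}c_{k0}+O(\eps).
\end{split}
\end{equation}

\medskip\noindent\emph{The fin.}
For $j\in[1,h]$ and $k\in[1,n]$,
\[
[z^k](p_jq)=\eps^{j+2k+1}\bigl(a_{j0}b_{0k}+\eps\,a_{0j}b_{0,k+1}\bigr),
\]
where the second summand is absent if $k=n$. By~\eqref{eq:wprime} and~\eqref{eq:interp},
\begin{equation}\label{eq:fin}
\sum_{t=0}^nu_{jt}v_{jt}w'_{jt}
=\sum_{k=1}^{n}\frac{[z^k](p_jq)}{\eps^{j+2k+1}}\,c_{kj}
=\sum_{k=1}^{n}a_{j0}b_{0k}c_{kj}+O(\eps).
\end{equation}

\medskip\noindent\emph{The cells $(0,0,k)$ with $k\ge1$.}
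This is where the displaced node $\sigma$ is used. For $2\le j\le n$ and $t\ne j$ we have $v_{1t}=v_{jt}=q(s_t)$, and
\[
L_t-L_{jt}=\frac{L_t(\sigma)}{L_j(\sigma)}\,L_j.
\]
Indeed, both sides have degree at most $n$, vanish at the $n$ nodes $s_k$ with $k\ne j$, and equal $L_t(\sigma)$ at $\sigma$. It follows that $\mu_{jt}(w_{1t}-w_{jt})=\eps^{-2j}\lambda_{jt}\,c_{j0}$. By~\eqref{eq:uprime} and~\eqref{eq:lambda},
\begin{equation}\label{eq:line}
\begin{split}
\sum_{j=1}^h\sum_{t=0}^nu'_{jt}v_{jt}w_{jt}
&=a_{00}\Bigl(\eps^{-2}q(s_1)\,c_{10}+\sum_{j=2}^{n}\sum_{t\ne j}q(s_t)\,\mu_{jt}(w_{1t}-w_{jt})\Bigr)\\
&=a_{00}\Bigl(\eps^{-2}q(s_1)\,c_{10}+\sum_{j=2}^{n}\eps^{-2j}\bigl([z^{j-1}]q\bigr)c_{j0}\Bigr)\\
&=\sum_{k=1}^{n}a_{00}b_{0k}c_{k0}+O(\eps).
\end{split}
\end{equation}

\medskip\noindent\emph{The cells $(0,0,0)$ and $(1,0,0)$.}
Since $\eps^{-2}p_\infty=a_{10}+O(\eps)$, the forms~\eqref{eq:star} give
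\begin{equation}\label{eq:corner}
u'_\star v_\star w_\star+u_\star v_\star w'_\star=a_{00}b_{00}c_{00}+a_{10}b_{00}c_{01}+O(\eps).
\end{equation}

Substituting \eqref{eq:plate}--\eqref{eq:corner} in~\eqref{eq:first} yields
\begin{equation}\label{eq:done}
\sum_\rho m_\rho=T_{\Gamma_{h,n}}+O(\eps).
\end{equation}
For $\Gamma^\circ_{h,n}$, omit the label $\star$ and replace $v_\infty$ by $q_\infty$. The relation~\eqref{eq:zero} still holds, and only the contribution~\eqref{eq:corner} disappears.

\medskip\noindent\emph{Integer coefficients.}
Take for $K$ the ring $\mathbb{Z}((\tau))$ of formal Laurent series, with $s_t=\tau^t$ and $\sigma=\tau^{n+1}$. Each difference of two nodes is $\pm\tau^e(1-\tau^f)$ with $f\ge1$, which is invertible. The error in~\eqref{eq:done} involves only finitely many elements of $K$, each multiplied by a positive power of $\eps$. After the substitution $\eps=\tau^N$ with $N$ large, it therefore has coefficients in $\tau\mathbb{Z}[[\tau]]$.

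The linear forms now have coefficients in $\mathbb{Z}((\tau))$, with poles of order at most some $D\ge0$. Deleting from them all powers of $\tau$ above $\tau^{2D}$ changes each product of three forms only by a form with coefficients in $\tau\mathbb{Z}[[\tau]]$. What remains is an identity~\eqref{eq:approx} over $\mathbb{Z}$, with $\tau$ in the role of $\eps$. The same argument applies to $\Gamma^\circ_{h,n}$.
\end{proof}

\begin{remark}
Several of the ideas above are classical. The form $T_{\Gamma_{1,1}}$ is the $2\times2$ product with one entry set to zero, and for it Lemma~\ref{lem:block} is the five-multiplication result of~\cite{BCRL}. Perturbing a vanishing sum of products, and adding partial products to obtain a full one, both go back to that paper. See also Alekseev and Smirnov~\cite{AS} and the geometric account of Landsberg and Ryder~\cite{LR}. Letting one multiplication serve several monomials is the principle of Pan's trilinear aggregation~\cite{Pan}.

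The closest relative of Lemma~\ref{lem:block} is Sch\"onhage's algorithm~\cite{Schoenhage}. With $(h+1)(n+1)+1$ multiplications, it computes an $(h+1)\times(n+1)$ outer product together with an inner product of length $hn$. An inner product is a line of cells, and a line in $[0,4]^3$ has only five cells. In Lemma~\ref{lem:block} the $hn$ additional cells form an $h\times n$ rectangle, so that $16$ of them fit beside a $5\times5$ plate.

Finally, degenerations of polynomial products into matrix products, of which~\eqref{eq:fin} is a very simple case, are central to the recent bound $9/4$ on the matrix multiplication exponent~\cite{OpenAI,ABZ}. We use no result of those papers.
\end{remark}

\section{Concluding remarks}

Other boxes can be cut into the same pieces. For this we use one published result: $\brk_{\mathbb C}(\langle2,3,3\rangle)=14$, see Conner, Harper and Landsberg~\cite{CHL}. Only the upper bound, which is due to Smirnov, is needed. Over $\mathbb{C}$, the definition of border rank by limits used there agrees with~\eqref{eq:approx}; see~\cite[Chapter~20]{BCS}.

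\begin{corollary}\label{cor:others}
The following bounds hold.
\begin{enumerate}
\item $\brk_{\mathbb Z}(\langle4,4,5\rangle)\le54$.
\item $\brk_{\mathbb C}(\langle4,4,4\rangle)\le45$.
\item For every commutative ring $K$ and every $n\ge1$,
\[
\brk_K(\langle n+2,n+2,n+2\rangle)\le\brk_K(\langle n,n,n\rangle)+3n^2+9n+9.
\]
In particular, $\brk_{\mathbb C}(\langle6,6,6\rangle)\le138$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The sets $S_2,\dots,S_5$ partition $[1,4]\times[1,4]\times[0,4]$, at a cost of $17+17+10+10=54$.

2. In $[0,3]^3$, take the disjoint sets
\begin{gather*}
\Gamma(j:0,1,2,3;\ i:0,1,2,3;\ k:0,1,2,3),\\
\Gamma(i:1,2,0,3;\ k:0,1,2,3;\ j:1,2,3).
\end{gather*}
They have $26$ and $19$ cells, and cost $17$ and $13$ multiplications. What is left is the cell $(3,1,0)$ and the box $[2,3]\times[1,3]\times[1,3]$. The total is $17+13+1+14=45$.

3. Put $m=n+1$. The complement of $[2,m]^3$ in $[0,m]^3$ is the disjoint union of the cell $(0,0,0)$ and the three sets
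\begin{gather*}
\Gamma^\circ(i:0,\dots,m;\ j:0,\dots,m;\ k:0,\dots,m),\\
\Gamma(k:0,\dots,m;\ j:1,0,2,\dots,m;\ i:1,\dots,m),\\
\Gamma^\circ(i:1,\dots,m;\ k:1,\dots,m;\ j:1,\dots,m).
\end{gather*}
Indeed, their plates and fins are the slabs obtained by peeling off the planes $i=0$, $k=0$, $j=0$, $i=1$, $j=1$, $k=1$ in this order. Two cells are missing from these plates: $(0,0,0)$, and $(1,1,1)$, which is the extra cell of the second set. The cost is
\[
1+(n+2)^2+\bigl((n+2)(n+1)+1\bigr)+(n+1)^2=3n^2+9n+9.
\]
For $n=4$ and $K=\mathbb C$ this gives $45+93=138$.
\end{proof}

\begin{remark}
The best bound that we know of in the literature for the border rank of $\langle4,4,4\rangle$ is Smirnov's $46$~\cite{Smirnov46}. The value $138$ may be compared with $140=7\cdot20$, which comes from Strassen's algorithm and Smirnov's approximate $3\times3$ algorithm~\cite{Smirnov20}.
\end{remark}

\begin{remark}
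We do not claim that $83$ is optimal. In particular, the three cells of $S_6$ are computed with no saving, and we do not know whether a different partition can avoid this. Nor do we know whether the construction has an exact counterpart with fewer than $93$ multiplications.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} V.~B. Alekseev and A.~V. Smirnov. On the exact and approximate bilinear complexities of multiplication of $4\times2$ and $2\times2$ matrices. \emph{Proc. Steklov Inst. Math.} 282, suppl.~1 (2013), 123--139.

\bibitem{ABZ} A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem{BCRL} D.~Bini, M.~Capovani, F.~Romani and G.~Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. \emph{Inform. Process. Lett.} 8 (1979), 234--235.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

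\bibitem{CHL} A.~Conner, A.~Harper and J.~M. Landsberg. New lower bounds for matrix multiplication and $\det_3$. \emph{Forum Math. Pi} 11 (2023), e17.

\bibitem{KM} M.~Kauers and J.~Moosbauer. Flip graphs for matrix multiplication. arXiv:2212.01175, 2022.

\bibitem{LR} J.~M. Landsberg and N.~Ryder. On the geometry of border rank algorithms for $n\times2$ by $2\times2$ matrix multiplication. arXiv:1509.08323, 2015.

\bibitem{Makarov} O.~M. Makarov. A non-commutative algorithm for multiplying $5\times5$ matrices using one hundred multiplications. \emph{USSR Comput. Math. Math. Phys.} 27 (1987), 205--207.

\bibitem{MP} J.~Moosbauer and M.~Poole. Flip graphs with symmetry and new matrix multiplication schemes. arXiv:2502.04514, 2025.

\bibitem{OpenAI} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Pan} V.~Y. Pan. Fast feasible and unfeasible matrix multiplication. arXiv:1804.04102, 2018.

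\bibitem{Schoenhage} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10 (1981), 434--455.

\bibitem{Sedoglavic} A.~Sedoglavic. A non-commutative algorithm for multiplying $5\times5$ matrices using $99$ multiplications. arXiv:1707.06860, 2017.

\bibitem{SS} A.~Sedoglavic and A.~V. Smirnov. The tensor rank of $5\times5$ matrices multiplication is bounded by $98$ and its border rank by $89$. In \emph{Proc. ISSAC 2021}, ACM, 345--351.

\bibitem{Smirnov20} A.~V. Smirnov. The bilinear complexity and practical algorithms for matrix multiplication. \emph{Comput. Math. Math. Phys.} 53 (2013), 1781--1795.

\bibitem{Smirnov46} A.~V. Smirnov. The approximate bilinear algorithm of length $46$ for multiplication of $4\times4$ matrices. arXiv preprint, 2014.

\bibitem{Strassen} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13 (1969), 354--356.

\end{thebibliography}
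\end{document}
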